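# How Much Is Each Layer Worth? Posterior PCA Is Optimal up to Polynomial Factors at Every Depth for Noisy In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth lets a transformer choose what to extract from its context in light of what it has already extracted. Raj and Reddy cast this choice as a Bellman problem, solved its linear-measurement version for Gaussian priors, and gave evidence that depth helps for a tree prior. We solve the problem for in-context linear regression, up to polynomial factors in width, for every bounded prior and at every depth. We work in their regime of isotropic Gaussian inputs and long, noisy contexts, with $N$ tokens and total signal-to-noise ratio $S$.

Take any $L$-layer transformer, with softmax or linear attention and arbitrary MLPs, whose keys and values total $B$ bits per token and whose context tokens cannot see the query. Once $N\gtrsim S^2L^3/\varepsilon^3$, an explicit linear attention network with the same depth and $O(SBL^3/\varepsilon^3)$ exact scalar heads per layer has loss at most $\varepsilon$ larger, in any dimension. Each of its layers performs principal component analysis on the current posterior. For a prior on $n$ tasks, $L$ such layers match networks of unbounded depth at an additional cost $n^{1/L}$ in width, up to polynomial factors, and this exponent is optimal. For sufficiently deep tree priors and long contexts, we also find the exact exponent of the optimal loss at every depth.

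## I. Introduction

A transformer that learns in context must infer a latent task from examples stored in separate tokens [2]. Each token can compute freely on its own example, but it reaches the others only through keys and values. Width limits how much a token can say. Depth limits how often it can listen before speaking again.

Raj and Reddy [1] used this picture to study the role of depth. In their theory, attention pools a statistic, an MLP selects the next one, and the best selection rule satisfies a Bellman equation. For linear measurements under a Gaussian prior, one layer is optimal. For a tree prior, their heuristic strategies and experiments indicate that depth helps. They do not determine the optimal loss for the tree, either with one layer or with many, and their theory does not cover softmax attention.

We therefore ask: **given a prior and a number of layers, what is the best that any transformer can do?** In the regression regime of [1], one simple rule answers this question up to polynomial factors in width. At each layer, measure the unmeasured directions in which the posterior second moment is large.

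### A. Related Work

**Depth in transformers.** Layers can implement steps of an iterative regression solver [3, 4]. Communication arguments give lower bounds for transformers on combinatorial tasks [5], including a depth hierarchy for function composition in decoder-only models [6]. Our bounds concern independent regression examples, allow any attention pattern within the context, and apply when keys and values are narrower than a token. The example in Theorem 4(ii) adapts pointer chasing [7].

**Adaptive measurement.** That adaptivity does not help under Gaussian measures is classical [8]. Measuring leading eigenvectors of a posterior covariance is also a known idea, used in Info-Greedy sensing [9]. Our contribution is its guarantee for arbitrary bounded priors against nonlinear competitors of the same depth. Tradeoffs between rounds and measurements are known for particular problems, such as sparse recovery [10].

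**Inference under communication constraints.** The closest general result is Feldman's characterization of statistical query complexity up to polynomial factors [11]. It also rests on a greedy strategy, but it does not preserve the number of rounds. Non-interactive locally private estimation of linear queries is characterized in [12]. Separations between forms of interaction are known for specific problems [13–15]. We use two standard tools from this literature: the product structure of transcripts [16], and the bound on the Fisher information of a short message [17]. To our knowledge, no earlier result treats every bounded prior at every number of rounds.

### B. Summary of Contributions

The following results hold in the model of Section II, for contexts whose length exceeds an explicit polynomial in $S$, $L$ and $1/\varepsilon$.

- **A solution at every depth.** Posterior PCA matches every network of the same depth, including softmax transformers, at a polynomial cost in bandwidth (Theorem 1).
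- **A universal limit on the value of depth.** For every prior on $n$ tasks, reducing the depth to $L$ costs at most $n^{1/L}$ in bandwidth, up to polynomial factors (Theorem 2).
- **A scaling law for the tree prior.** We determine the optimal loss for the tree of [1], when it is deep enough, up to factors polynomial in $L$ and $\log S$ (Theorem 3).
- **Matching examples.** A tree attains the cost $n^{1/L}$, and a single extra layer can reduce the required bandwidth exponentially (Theorem 4).

## II. In-context learning with limited bandwidth

**In-context linear regression.** A task $\theta\in\mathbb R^K$ is drawn from a prior $\rho_0$ supported in the unit ball. The context consists of $N$ tokens, independent given $\theta$:
$$
x_i\sim\mathcal N(0,I_K),\qquad y_i=\theta^\top x_i+\eta_i,\qquad \eta_i\sim\mathcal N(0,\sigma^2).
$$
As in [1], we set $\sigma^2=\tau^2N$. We assume $\tau\le1$ and write
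$$
S=\tau^{-2},\qquad t=\theta/\tau,\qquad\text{so that }\|t\|^2\le S.
$$
The loss on a fresh query $x$ is $(\theta^\top x-\hat y)^2$. Given any summary of the context, the best prediction is $\hat\theta^\top x$, where $\hat\theta$ is the posterior mean. We may therefore take the output to be a vector $\hat\theta$ in the unit ball, with loss $\|\hat\theta-\theta\|^2\le4$.

**Broadcast networks.** A *broadcast network* of depth $L$ and bandwidth $B$ has free access to all labels and to a shared random seed. At each layer, each token publishes a prescribed number of messages of each of two kinds:

1. a bit, which is any function of its input $x_i$, the free data, and all messages from earlier layers;
2. an exact real number $k^\top x_i$, where $k$ is any function of the free data and all messages from earlier layers.

Each token publishes at most $B$ messages over all layers. The rules are measurable and may differ between tokens. The output is any function of the free data and all messages. Let $\mathcal E^\star(L,B)$ be the infimum of the expected loss over these networks.

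This class contains every transformer whose keys and values total $B$ bits per token and whose context tokens do not attend to the query. Indeed, a token's residual stream is determined by its own input and the keys and values published so far. The attention rule, the MLPs and the residual dimension are unrestricted.

The class also contains the linear attention networks analyzed in [1], in exact arithmetic. Their embeddings $yW_\ell x$ use one message per row of $W_\ell$. Some precision limit on nonlinear messages is necessary, since one unrestricted real number can encode a whole token.

**The spectral network.** In the limiting model of [1], pooled statistics are linear measurements of
$$
Z=t+\xi,\qquad \xi\sim\mathcal N(0,I_K),
$$
with the same noise $\xi$ at every layer. Fix a threshold $\lambda>0$. The spectral network maintains a measured subspace $F_\ell$, with orthogonal projection $P_\ell$, and the function vector $\Phi_\ell=P_\ell Z$. It starts from $F_0=\{0\}$. For $\ell\ge0$, the posterior density of $t$ with respect to its prior is
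$$
p_\ell(t)\propto\exp\!\big(t^\top\Phi_\ell-\tfrac12\|P_\ell t\|^2\big). \tag{1}
$$
At layer $\ell$, the router forms the posterior second moment of the unmeasured part of the task,
$$
M_{\ell-1}=P_{\ell-1}^\perp\,\langle tt^\top\rangle_{\ell-1}\,P_{\ell-1}^\perp .
$$
It obtains $F_\ell$ by adding to $F_{\ell-1}$ all eigenvectors of $M_{\ell-1}$ with eigenvalue above $\lambda$. Since $\operatorname{Tr}M_{\ell-1}\le S$, this takes at most $S/\lambda$ heads. After $L$ layers the decoder returns the posterior mean of $\theta$. We denote its loss by $\mathcal E_{\rm sp}(L,\lambda)$.

At finite $N$ we run the same rule on $Z=\sum_i y_ix_i/\|y\|$. This requires only the pooled embeddings $yW_\ell x$ and the pooled scalar $y^2$. As in the theory of [1], the router and decoder are treated as unrestricted functions.

## III. The role of depth for a general prior

Throughout, $C$ and $c$ are positive universal constants unless stated otherwise, and $0<\varepsilon<1$. Proofs are in Appendix A.

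### A. Networks of equal depth

**Theorem 1.** *For every prior on the unit ball of $\mathbb R^K$, and all $L,B,\lambda,N$,*
$$
\mathcal E_{\rm sp}(L,\lambda)\le \mathcal E^\star(L,B)+CL\Big(\lambda B+\frac{S^2}{N}\Big)^{1/3}. \tag{2}
$$
*The finite-$N$ spectral network has at most $S/\lambda$ linear heads per layer, and its loss is within $8S/\sqrt N$ of $\mathcal E_{\rm sp}(L,\lambda)$.*

Take $\lambda=c(\varepsilon/L)^3/B$ and $N\ge CS^2(L/\varepsilon)^3$. A single linear attention network then has loss at most $\varepsilon$ above that of every depth-$L$, bandwidth-$B$ network. It uses no extra layer and no extra example.

The theorem also characterizes the bandwidth needed at each depth. Let $B_L(\mathcal E)$ be the least $B$ with $\mathcal E^\star(L,B)\le\mathcal E$, and put
$$
\Lambda_L(\mathcal E)=\inf\{1/\lambda:\mathcal E_{\rm sp}(L,\lambda)\le\mathcal E\}.
$$
For $N\ge CS^2(L/\varepsilon)^3$, the two parts of Theorem 1 give
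$$
c(\varepsilon/L)^3\,\Lambda_L(\mathcal E+\varepsilon)\ \le\ B_L(\mathcal E)\ \le\ LS\,\Lambda_L(\mathcal E-\varepsilon). \tag{3}
$$
Up to these factors, additional layers help the best network exactly when they help the spectral network. They can do so only if conditioning on the measured components pushes new eigenvalues above the threshold.

The idea of the proof is as follows. A layer of messages acts on the unmeasured part $v$ of the task through a quadratic form $v^\top\Gamma v$, with $\operatorname{Tr}\Gamma=O(B)$. If the competitor knows no more than the spectral network before this layer, then it cannot align $\Gamma$ with $v$, and it gains only $O(\lambda B)$. It therefore knows almost no more after the layer either. The difficulty is that both networks reuse the same noise, so one network's measurements could cancel noise in the other's. We handle this by changing measure for one token at a time.

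### B. Networks of unbounded depth

Let $n$ be the size of the support of the prior, possibly infinite, and put $n_*=\min\{n,e^{4S}\}$.

**Theorem 2.** *For every prior on the unit ball, suppose that*
$$
\lambda B\le \frac{c\,\varepsilon^3}{L^6\,(n_*/\varepsilon)^{1/L}},\qquad N\ge \frac{CS^2L^6}{\varepsilon^3}.
$$
*Then $\mathcal E_{\rm sp}(L,\lambda)\le\mathcal E^\star(L',B)+\varepsilon$ for every depth $L'$.*

Thus $L$ layers with $B\,n_*^{1/L}\operatorname{poly}(S,L,1/\varepsilon)$ heads match any number of layers. Beyond depth $\ln(n_*/\varepsilon)$, further layers save at most a polynomial factor, whatever the prior.

## IV. Hierarchical priors

### A. Tree prior

Give each internal node of a binary tree of depth $h$ its own orthonormal coordinate vector. For independent uniform spins $s_1,\dots,s_h$, let
$$
\theta=\sum_{j=0}^{h-1}\sqrt{\beta_j}\,s_{j+1}\,e_{s_1\cdots s_j},\qquad \sum_j\beta_j=1. \tag{4}
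$$
The prior of [1] has $\beta_j=\kappa^2\alpha^j$, where $0<\alpha<1$ and $\kappa^2=(1-\alpha)/(1-\alpha^h)$. Define
$$
a=\log_2(1/\alpha),\qquad \gamma_L=1-(1+a)^{-L},\qquad u=\log_2(1/\tau).
$$

**Theorem 3.** *For this prior, suppose that $\tau\le1/2$, $\alpha^{h-1}\le\tau^2/16$, $B\ge Cu$ and $N\ge CL^3\tau^{-8}$. Then*
$$
c\max\Big\{\tau^2,\Big(\frac{\tau^2}{L^3B}\Big)^{\gamma_L}\Big\}\ \le\ \mathcal E^\star(L,B)\ \le\ C\max\Big\{u\tau^2,\Big(\frac{u^2\tau^2}{B}\Big)^{\gamma_L}\Big\}.
$$
*The constants depend only on $\alpha$. Linear attention attains the upper bound.*

For $\alpha=1/2$, the value used in [1], the exponents at depths $1,2,3,\dots$ are $1/2,\ 3/4,\ 7/8,\dots$. With polylogarithmic bandwidth, $\Theta(\log\log(1/\tau))$ layers are necessary and sufficient to reach the noise floor $\tau^2$ up to logarithmic factors. The heuristic of [1], which descends one level per layer, uses $\Theta(\log(1/\tau))$ layers.

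### B. Extremal priors

**Theorem 4.**

*(i) In (4), take $\beta_{h-1}=1/2$ and the other weights equal. Let $n=2^h$, $S=h^2$ and $N\ge Ch^7$. Then $\mathcal E^\star(h,h)\to0$ as $h\to\infty$. For every $L\le h$,*
$$
\mathcal E^\star(L,B)\ge1/8\quad\text{whenever}\quad B\le c\,n^{1/L}/(L^3h^2).
$$

*(ii) Fix $L$. For each $k$ there is a prior in dimension $K=(L+1)k2^k$ with the following property. If $S=Lk^2$ and $N\ge CL^5k^5$, then $\mathcal E^\star(L+1,(L+1)k)\to0$ as $k\to\infty$, whereas*
$$
\mathcal E^\star(L,B)\ge1/8\quad\text{whenever}\quad B\le c\,2^k/(L^4k^2).
$$

Part (i) shows that the exponent in Theorem 2 is optimal. In part (ii), $L+1$ layers need bandwidth $O(\log K)$, while $L$ layers need $\Omega(K/\log^3K)$. The latter bound is nearly the largest possible, since one layer of bandwidth $K$ can publish the entire context.

## V. Discussion

Raj and Reddy proposed that deep networks route measurements using a running summary of the context. In their regression regime, Theorem 1 shows that this mechanism captures what any broadcast network can do, up to polynomial factors in bandwidth. The router does not need to plan ahead, and softmax retrieval does not remove the need for depth. Theorems 2 and 4 make the special role of trees precise: among priors on $n$ tasks, they attain the largest possible exponent in the tradeoff between depth and bandwidth.

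The results have three main limits. First, they require $N\gg S^2$, so each token is weakly informative. With low label noise, layers can also help by iteratively solving the normal equations [3, 4]. Second, the two sides of (3) differ by a factor proportional to $S$, although Theorem 3 avoids this loss for the tree. Third, the results describe optimal networks and do not show that training finds them.

## Appendix A: Theoretical Details

### 1. Reduction to a Gaussian location model

Define a law $\mathbb P$ as follows. Draw $t$ from its prior and, independently, $y\sim\mathcal N(0,\sigma^2I_N)$. Put $w=y/\|y\|$ and
$$
x_i=w_it+\xi_i,
$$
where the $\xi_i$ are independent standard Gaussian vectors. Given $y$, the statistic $Z=\sum_iw_ix_i$ then has exactly the form $t+\xi$ used in Section II.

**Lemma 1.** *The total variation distance between $\mathbb P$ and the regression model, as joint laws of task and context, is at most $2S/\sqrt N$.*

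*Proof.* Fix $t\neq0$, the case $t=0$ being trivial, and let $b=\|t\|/\sqrt N$. Consider the intermediate model in which $y\sim\mathcal N(0,\sigma^2I_N)$ and $x_i=y_it/(\sigma\sqrt N)+\xi_i$.

In both the regression and intermediate models, the part of $x_i$ orthogonal to $t$ is an independent standard Gaussian. The pair $(y_i/\sigma,\ t^\top x_i/\|t\|)$ is centered Gaussian, with respective covariances
$$
\begin{pmatrix}1+b^2&b\\ b&1\end{pmatrix},\qquad \begin{pmatrix}1&b\\ b&1+b^2\end{pmatrix}.
$$
The KL divergence is $b^4/2$ per token, and at most $S^2/(2N)$ in total.

The divergence between the intermediate model and $\mathbb P$ is
$$
\frac{\|t\|^2}{2}\,\mathbb E\Big(\frac{\|y\|}{\sigma\sqrt N}-1\Big)^2\le\frac S2\,\mathbb E\Big(\frac{\|y\|^2}{\sigma^2N}-1\Big)^2=\frac SN .
$$
Apply Pinsker's inequality twice and use $S\ge1$. ∎

Since the loss is at most $4$, this proves the second assertion of Theorem 1.

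### 2. The information in a few messages

The next lemma extends the standard bound for bits [17] to a mixture of bits and exact linear messages.

**Lemma 2.** *Let $x$ be a standard Gaussian vector. Let $T$ consist of $B_1$ bits and $B_2$ affine functions of $x$, in a prescribed order, each chosen using the preceding messages. Then*
$$
\mathbb E\|\mathbb E[x\mid T]\|^2\le3(B_1+B_2).
$$

*Proof.* Fix $\pi\in\{0,1\}^{B_1}$ and generate the affine messages as if the bits were $\pi$. They reveal the projection $g_\pi$ of $x$ onto an adaptively chosen subspace of dimension at most $B_2$. Orthonormalizing the successive directions shows that $\mathbb Ee^{\|g_\pi\|^2/4}\le2^{B_2/2}$. It also shows that, given these messages, $x-g_\pi$ is standard Gaussian on the orthogonal complement.

Let $p$ be the conditional probability that the actual bits equal $\pi$. A standard Gaussian conditioned on an event of probability $p$ has a mean $\mu$ with $\|\mu\|^2\le2\ln(1/p)$. Indeed, Jensen's inequality gives $e^{\|\mu\|^2}\le p^{-1}e^{\|\mu\|^2/2}$. Therefore
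$$
\mathbb E\big[\mathbf 1_{\{\text{bits}=\pi\}}\,e^{\|\mathbb E[x\mid T]\|^2/4}\big]\le\mathbb E\big[e^{\|g_\pi\|^2/4}\sqrt p\,\big]\le2^{B_2/2}.
$$
Sum over $\pi$, apply Jensen's inequality, and use $4\ln2<3$. ∎

### 3. Probes

In this subsection and the next, we work under $\mathbb P$ and condition on $y$ and the seed. Put
$$
\omega=S^2\sum_iw_i^4.
$$
We assume $\omega\le1$, since the bounds below are otherwise trivial. Then $w_i^2S\le1$ for every $i$.

For the lower bounds in Section IV, we allow the spectral network to receive hints about the task. A *$\lambda$-probe* consists of subspaces $\{0\}=F_0\subseteq F_1\subseteq\dots\subseteq F_L$ and hints $J_\ell$, which are functions of $t$. It observes the $\sigma$-fields
$$
\mathcal G_\ell=\sigma(\mathcal G_{\ell-1},J_\ell,P_\ell x_1,\dots,P_\ell x_N),
$$
with $\mathcal G_0$ trivial. We require that $F_\ell$ be $\mathcal G_{\ell-1}$-measurable and that $v_\ell=P_\ell^\perp t$ satisfy
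$$
\mathbb E[v_\ell v_\ell^\top\mid\mathcal G_{\ell-1}]\preceq\lambda I,\qquad 1\le\ell\le L. \tag{5}
$$

Orthogonal components of a standard Gaussian are independent. By induction on $\ell$, given $(t,\mathcal G_\ell)$, the residuals $P_\ell^\perp x_i$ are therefore independent with laws $\mathcal N(w_iv_\ell,P_\ell^\perp)$. Without hints, the likelihood of $\mathcal G_\ell$ is proportional to
$$
\prod_i\exp\!\big(w_it^\top P_\ell x_i-\tfrac12w_i^2\|P_\ell t\|^2\big),
$$
so the posterior is (1). In particular, the spectral network is a $\lambda$-probe.

Let $\mathbb Q_\ell$ be the law obtained by drawing $(t,\mathcal G_\ell)$ under $\mathbb P$ and then drawing the residuals independently from $\mathcal N(0,P_\ell^\perp)$. Under $\mathbb Q_\ell$, the inputs are independent of $t$ given $\mathcal G_\ell$. Moreover,
$$
\frac{d\mathbb P}{d\mathbb Q_\ell}=\prod_iq_i^\ell,\qquad q_i^\ell=\exp\!\big(w_iv_\ell^\top x_i-\tfrac12w_i^2\|v_\ell\|^2\big).
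$$
All these laws thus have the same null sets.

Fix a broadcast network of bandwidth $B$. Let $T_j$ denote all its messages through layer $j$, and put $\mathcal K_{\ell,j}=\sigma(t,\mathcal G_\ell,T_j)$.

**Product structure.** Conditioning independent variables on a separate function of each leaves them independent. By induction on $j$, the $x_i$ are independent given $\mathcal K_{\ell,j}$, under both $\mathbb P$ and $\mathbb Q_\ell$. The conditional law of $x_i$ is obtained by conditioning on its own messages, treating the other messages as parameters. Under $\mathbb Q_\ell$, this law depends only on $(F_\ell,P_\ell x_i,T_j)$.

It follows that the density of $\mathbb P$ with respect to $\mathbb Q_\ell$ on $\mathcal K_{\ell,j}$ is
$$
r_{\ell,j}=\prod_iq_{i,j}^\ell,\qquad q_{i,j}^\ell=\mathbb E_{\mathbb Q_\ell}[q_i^\ell\mid\mathcal K_{\ell,j}],\qquad q^\ell_{i,0}=1.
$$
For $A\in\mathcal K_{\ell,0}$, define
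$$
\Delta_{\ell,k}(A)=\sup_{E\in\mathcal K_{\ell,k},\ E\subseteq A}\big(\mathbb P(E)-\mathbb Q_\ell(E)\big)=\mathbb E_{\mathbb P}\big[\mathbf 1_A(1-1/r_{\ell,k})_+\big].
$$
This is nondecreasing in $k$. When $A$ is the whole space $\Omega$, it is the total variation distance on $\mathcal K_{\ell,k}$.

### 4. One layer

**Lemma 3.** *Let $\ell,k\ge1$.*

*(a) For every $\lambda$-probe and every $A\in\mathcal K_{\ell-1,0}$,*
$$
\Delta_{\ell,k}(A)\le\Delta_{\ell-1,k-1}(A)+C(\lambda B+\omega)^{1/3}.
$$

*(b) For the spectral network and $R\ge1$, the event $A_\ell=\{p_\ell(t)\le R\,p_{\ell-1}(t)\}$ satisfies*
$$
\Delta_{\ell,k}(A_\ell)\le C(R\lambda B+\omega)^{1/3}.
$$

*Proof.* **Step 1: each token is weak.** Let $\mathrm{Bad}_\ell$ be the event that some $q^\ell_{i,j}$ or $q_i^\ell$ lies outside $[1/2,3/2]$. We claim that, for every $\ell\ge0$,
$$
\mathbb P(\mathrm{Bad}_\ell)+\mathbb Q_\ell(\mathrm{Bad}_\ell)\le C\omega. \tag{6}
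$$
Fix $i$, and condition on $\mathcal K_{\ell,0}$ and all inputs other than $x_i$. By the product structure, $q^\ell_{i,0},q^\ell_{i,1},\dots,q_i^\ell$ remains a $\mathbb Q_\ell$-martingale, and $\mathbb P$ has conditional density $q_i^\ell$.

Put $b_i=w_i^2\|v_\ell\|^2\le1$. The lognormal variable $q_i^\ell$ satisfies $\mathbb E(q_i^\ell-1)^8\le Cb_i^4$ and $\mathbb E(q_i^\ell)^2\le e$. By Doob's inequality, the martingale leaves the interval with $\mathbb Q_\ell$-probability at most $Cb_i^4$. By Cauchy–Schwarz, the $\mathbb P$-probability is at most $Cb_i^2$. Since $\sum_ib_i^2\le\omega$, (6) follows.

**Step 2: stopping.** We use a standard stopping argument for likelihood ratios [18]. Define
$$
V_{i,j}=\mathbb E_{\mathbb Q_\ell}\big[(q^\ell_{i,j}-q^\ell_{i,j-1})^2\mid\mathcal K_{\ell,j-1}\big],\qquad V_i=\sum_{j=1}^kV_{i,j},\qquad V=\sum_iV_i .
$$
Given $\mathcal K_{\ell,j-1}$, the messages at layer $j$ are independent across tokens, with likelihood ratios $q^\ell_{i,j}/q^\ell_{i,j-1}$. Since KL divergence is bounded by $\chi^2$ divergence, their conditional divergence $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q_\ell)$ is at most
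$$
\chi_j=\sum_iV_{i,j}/(q^\ell_{i,j-1})^2.
$$
For $\zeta>0$, let $\nu$ be the largest $j\in\{0,\dots,k\}$ with $\chi_1+\dots+\chi_j\le\zeta$. This is a stopping time because $\chi_j$ is $\mathcal K_{\ell,j-1}$-measurable. By the chain rule and Pinsker's inequality, $\mathbb P$ and $\mathbb Q_\ell$ differ by at most $\sqrt\zeta$ on $\mathcal K_{\ell,\nu}$.

That $\sigma$-field contains $E\cap\{\nu=k\}$ for every $E\in\mathcal K_{\ell,k}$. It also contains $A\cap\{\nu<k\}$ for every $A\in\mathcal K_{\ell,0}$. Hence
$$
\Delta_{\ell,k}(A)\le\mathbb P(A,\nu<k)+\sqrt\zeta\le\mathbb Q_\ell(A,\nu<k)+2\sqrt\zeta. \tag{7}
$$
We also have
$$
\{\nu<k\}\subseteq\mathrm{Bad}_\ell\cup\{V>\zeta/4\}. \tag{8}
$$

**Step 3: a quadratic form of small trace.** Let
$$
\mu_i=\mathbb E_{\mathbb Q_\ell}[P_\ell^\perp x_i\mid\mathcal K_{\ell,k}],\qquad \Gamma=\sum_iw_i^2\,\mathbb E_{\mathbb Q_\ell}[\mu_i\mu_i^\top\mid\mathcal K_{\ell,0}].
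$$
Conditioning additionally on the other inputs does not change $\mu_i$. Given those inputs and $\mathcal K_{\ell,0}$, the transcript is determined by token $i$'s own messages. Lemma 2 therefore gives $\operatorname{Tr}\Gamma\le3B$. Moreover, $\Gamma$ is a function of $F_\ell$ and $P_\ell x_1,\dots,P_\ell x_N$ alone.

Write $q_i^\ell=1+w_iv_\ell^\top x_i+d_i$. Given $\mathcal K_{\ell,0}$, the remainder has second moment $e^{b_i}-1-b_i\le b_i^2$ under $\mathbb Q_\ell$. Orthogonality of martingale increments gives
$$
\mathbb E_{\mathbb Q_\ell}[V\mid\mathcal K_{\ell,0}]=\sum_i\mathbb E_{\mathbb Q_\ell}\big[(q^\ell_{i,k}-1)^2\mid\mathcal K_{\ell,0}\big]\le2v_\ell^\top\Gamma v_\ell+2\omega. \tag{9}
$$

**Step 4: proof of (a).** The laws $\mathbb Q_{\ell-1}$ and $\mathbb Q_\ell$ agree conditionally on $\mathcal K_{\ell,0}$, since both make the residuals $P_\ell^\perp x_i$ independent standard Gaussians. Thus (9) also bounds the conditional mean of $V$ under $\mathbb Q_{\ell-1}$. Under that law, $v_\ell$ and $\Gamma$ are independent given $\mathcal G_{\ell-1}$. By (5),
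$$
\mathbb E_{\mathbb Q_{\ell-1}}V\le6\lambda B+2\omega. \tag{10}
$$

We now transfer this bound to $\mathbb P$. By the product structure, $V_i$ is a function of $(t,F_\ell,P_\ell x_i,T_{k-1})$. It is therefore measurable with respect to $\sigma(\mathcal K_{\ell-1,k-1},x_i)$. On this $\sigma$-field,
$$
\frac{d\mathbb P}{d\mathbb Q_{\ell-1}}=r_{\ell-1,k-1}\,f_i,\qquad f_i=\frac{q_i^{\ell-1}}{q^{\ell-1}_{i,k-1}}.
$$
Put $g=\min\{1,1/r_{\ell-1,k-1}\}$. Then
$$
\mathbb E_{\mathbb P}\big[g\,V_i\mathbf 1_{\{f_i\le3\}}\big]\le3\,\mathbb E_{\mathbb Q_{\ell-1}}V_i,\qquad \mathbb E_{\mathbb P}[\mathbf 1_A(1-g)]=\Delta_{\ell-1,k-1}(A).
$$
Outside $\mathrm{Bad}_{\ell-1}$, every $f_i$ is at most $3$. Splitting $1=(1-g)+g$ and applying Markov's inequality gives
$$
\mathbb P(A,V>\zeta/4)\le\Delta_{\ell-1,k-1}(A)+\mathbb P(\mathrm{Bad}_{\ell-1})+\frac{12}{\zeta}\,\mathbb E_{\mathbb Q_{\ell-1}}V.
$$
Combining this with (6), the first inequality in (7), (8) and (10), we obtain
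$$
\Delta_{\ell,k}(A)\le\Delta_{\ell-1,k-1}(A)+C\omega+\frac{C(\lambda B+\omega)}{\zeta}+\sqrt\zeta.
$$
Take $\zeta=(\lambda B+\omega)^{2/3}$.

**Step 5: proof of (b).** On $A_\ell$, the posterior density has grown by at most a factor $R$. Since $P_\ell$ is $\mathcal G_{\ell-1}$-measurable,
$$
\mathbb E[\mathbf 1_{A_\ell}v_\ell v_\ell^\top\mid\mathcal G_\ell]\preceq R\,\mathbb E[v_\ell v_\ell^\top\mid\mathcal G_{\ell-1}]\preceq R\lambda I.
$$
The matrix $\Gamma$ is $\mathcal G_\ell$-measurable, so (9) gives $\mathbb E_{\mathbb Q_\ell}[\mathbf 1_{A_\ell}V]\le6R\lambda B+2\omega$. Now use (6), the second inequality in (7), (8) and Markov's inequality, with $\zeta=(R\lambda B+\omega)^{2/3}$. ∎

### 5. Proofs of Theorems 1 and 2

We have $\Delta_{0,0}(\Omega)=0$. Iterating Lemma 3(a) gives $\Delta_{L,L}(\Omega)\le CL(\lambda B+\omega)^{1/3}$.

Since $w$ is uniform on the sphere, $\mathbb E\omega=3S^2/(N+2)$. We average over $y$ and the seed, use concavity of the cube root, and add the error from Lemma 1. That error is absorbed because $S/\sqrt N\le(S^2/N)^{1/3}$ when $S^2\le N$, and the conclusion is trivial otherwise. This proves the following statement.

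**Proposition 4.** *For every $\lambda$-probe and every depth-$L$, bandwidth-$B$ network, the law of $(\theta,\hat\theta)$ in the regression model is within total variation distance*
$$
\delta=CL(\lambda B+S^2/N)^{1/3}
$$
*of its law under $\mathbb Q_L$, averaged over $y$ and the seed.*

*Proof of Theorem 1.* Use the spectral network as the probe. Under $\mathbb Q_L$, the competitor's output is independent of $t$ given $\mathcal G_L$. Its loss is therefore at least the Bayes loss given $\mathcal G_L$, which is $\mathcal E_{\rm sp}(L,\lambda)$. Its true loss is at least $\mathcal E_{\rm sp}(L,\lambda)-4\delta$. ∎

*Proof of Theorem 2.* We first show that $\mathbb E_{\mathbb P}\,p_L(t)\le n_*$.

If the prior has $n$ atoms, then $p_L(t)$ is at most the reciprocal of the prior mass of $t$. This gives the bound $n$. For a general prior, let $\mathsf L(t)$ be the likelihood of the spectral measurements. Convexity of the reciprocal gives
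$$
p_L(t)\le\mathbb E_{t'}[\mathsf L(t)/\mathsf L(t')],
$$
where $t'$ is an independent draw from the prior. The measurements are a function of $Z$, so data processing for $\chi^2$ divergence yields
$$
\mathbb E[\mathsf L(t)/\mathsf L(t')\mid t,t']\le1+\chi^2\big(\mathcal N(t,I)\,\|\,\mathcal N(t',I)\big)=e^{\|t-t'\|^2}\le e^{4S}.
$$

Since $p_0=1$, outside $A_1\cup\dots\cup A_L$ we have $p_L(t)>R^L$. This has probability at most $n_*R^{-L}$.

For each $\ell$, apply Lemma 3(b) with $k=L'$. Then apply Lemma 3(a) at layers $\ell+1,\dots,L$, using monotonicity in $k$. This gives $\Delta_{L,L'}(A_\ell)\le CL(R\lambda B+\omega)^{1/3}$. Summing over $\ell$,
$$
\Delta_{L,L'}(\Omega)\le n_*R^{-L}+CL^2(R\lambda B+\omega)^{1/3}.
$$
Averaging and comparing losses as above, we obtain
$$
\mathcal E_{\rm sp}(L,\lambda)\le\mathcal E^\star(L',B)+4n_*R^{-L}+CL^2(R\lambda B+S^2/N)^{1/3}.
$$
Take $R=(8n_*/\varepsilon)^{1/L}$. ∎

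### 6. Tree prior

We use one consequence of Proposition 4 repeatedly. Suppose a unit vector $e$ is determined by the hint $J_L$, and $e^\top\theta=\pm\sqrt\beta$ with a sign that is uniform given $\mathcal G_L$. Under $\mathbb Q_L$, the event $(e^\top\hat\theta)(e^\top\theta)\le0$ has probability at least $1/2$. In the regression model, it follows that
$$
\mathbb E\,(e^\top(\hat\theta-\theta))^2\ge\beta(1/2-\delta). \tag{11}
$$

**Lemma 5.** *For the prior (4), suppose that integers $0=m_0\le m_1\le\dots\le m_L<h$ satisfy*
$$
S\beta_j2^{m_{\ell-1}-j}\le\lambda\qquad\text{for }1\le\ell\le L\text{ and }j\ge m_\ell.
$$
*Then $\mathcal E^\star(L,B)\ge\beta_{m_L}(1/2-\delta)$.*

*Proof.* Let $J_\ell=(s_1,\dots,s_{m_\ell})$. Form $F_\ell$ by adding the coordinates of all nodes of depth less than $m_\ell$ in the subtree rooted at $J_{\ell-1}$. Then $P_\ell t$ is a function of $J_\ell$, so the remaining spins are uniform given $\mathcal G_\ell$.

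The vector $v_\ell$ consists of the levels $j\ge m_\ell$ of $t$. Its second moment given $\mathcal G_{\ell-1}$ is diagonal, because each cross term changes sign when its deepest spin is flipped. The nonzero entries at level $j$ equal $S\beta_j2^{m_{\ell-1}-j}$. Hence this is a $\lambda$-probe. Apply (11) with $e=e_{J_L}$. ∎

*Proof of Theorem 3.* We use $1-\alpha\le\kappa^2\le1$, $\ \sum_{j\ge m}\beta_j\le\alpha^m$, and $\sum_{\ell=1}^L(1+a)^{-\ell}=\gamma_L/a$.

**The noise floor.** Let $m$ be the least integer with $\alpha^m\le\tau^2/16$. By assumption, $m<h$. Pair the leaves by flipping $s_{m+1}$.

Paired tasks satisfy $\|\theta-\theta'\|^2\le4\alpha^m$. Their contexts thus have KL divergence $\|\theta-\theta'\|^2/(2\tau^2)\le1/8$, and total variation distance at most $1/4$. Any estimator fails to give the correct sign along $e_{s_1\cdots s_m}$ with probability at least $3/8$. Its loss is at least $3\beta_m/8\ge c\tau^2$.

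**The lower bound at depth $L$.** Take $\lambda=c_0/(L^3B)$, with $c_0\le1$ small enough that $\delta\le1/4$. Put $G=\log_2(S/\lambda)\ge0$, $m_0=0$, and
$$
m_\ell=\Big\lceil\frac{m_{\ell-1}+G}{1+a}\Big\rceil.
$$
This sequence is nondecreasing and satisfies the displayed inequality in Lemma 5. Unrolling the recursion gives $am_L\le\gamma_L(G+1+a)$, and hence
$$
\alpha^{m_L}\ge c(\lambda\tau^2)^{\gamma_L}.
$$
If $m_L<h$, Lemma 5 gives the required bound. If $m_L\ge h$, then $\alpha^{m_L}\le\tau^2$, and the noise floor gives it.

**The upper bound.** Let $\bar m$ be the number of levels with $\beta_j\ge4u\tau^2$. Then $\bar m<h$, $\bar m\le Cu$ and $\alpha^{\bar m}\le Cu\tau^2$. If $\bar m=0$, the zero estimator suffices.

Otherwise, let $q\ge0$ be the largest integer with $\bar m2^q\le B$. Put $m_0=0$ and
$$
G=\log_2\frac{\kappa^22^q}{4u\tau^2}\ge0,\qquad m_\ell=\min\Big\{\bar m,\ \Big\lfloor\frac{m_{\ell-1}+G}{1+a}\Big\rfloor+1\Big\}.
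$$
Before layer $\ell$, the network has decoded a node at depth $m_{\ell-1}$. Consider each level $j\in[m_{\ell-1},m_\ell)$ and each node $b$ of its subtree at depth $\min\{j,m_{\ell-1}+q\}$. The network measures $Z$ along the normalized sum of the level-$j$ coordinates in the subtree rooted at $b$. These are the depth-symmetric directions of [1], restricted to subtrees. There are at most $2^q$ measurements per level, and hence at most $B$ in total.

Under $\mathbb P$, the measurement with $b$ on the true path is Gaussian given $t$, with variance one and mean
$$
s_{j+1}\sqrt{S\beta_j\,2^{-(j-m_{\ell-1}-q)_+}}.
$$
The definition of $m_\ell$ makes the squared mean at least $4u$. Its sign is therefore wrong with probability at most $e^{-2u}\le\tau^2$.

Decode the spins in order, using the earlier spins to select $b$. If every true-path measurement has the correct sign, all $m_L$ spins are recovered. Output the corresponding partial sum in (4). By a union bound and Lemma 1, the loss is at most
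$$
\alpha^{m_L}+4\bar m\tau^2+8S/\sqrt N\le\alpha^{m_L}+Cu\tau^2.
$$
If $m_L=\bar m$, this is at most $Cu\tau^2$. Otherwise the minimum defining $m_\ell$ never equals $\bar m$, so $am_L\ge\gamma_LG$. Since $2^q>B/(2\bar m)$, we get $\alpha^{m_L}\le C(u^2\tau^2/B)^{\gamma_L}$. ∎

### 7. Extremal priors

*Proof of Theorem 4(i).* With $h$ layers, measure one node per layer and follow its sign. Each true-path measurement has squared mean at least $h/2$. The loss is thus at most $4he^{-h/4}+8S/\sqrt N$, which tends to zero.

For the lower bound, put $k=\lfloor(h-1)/L\rfloor\ge h/L-1$. Apply Lemma 5 with $m_\ell=\ell k$ for $\ell<L$, $m_L=h-1$, and
$$
\lambda=S2^{-k}\le2h^2n^{-1/L}.
$$
The assumptions on $B$ and $N$ give $\delta\le1/4$, so the loss is at least $1/8$. ∎

*Proof of Theorem 4(ii).* Fix $s_0\in\{\pm1\}^k$, and draw $s_1,\dots,s_{L+1}$ independently and uniformly from $\{\pm1\}^k$. Use orthonormal coordinates $e_{j,s,r}$, where $0\le j\le L$, $s\in\{\pm1\}^k$ and $1\le r\le k$. Define
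$$
\theta=\sum_{j=0}^L\sqrt{\beta_j/k}\,\sum_{r=1}^ks_{j+1,r}\,e_{j,s_j,r},\qquad \beta_L=\tfrac12,\quad\beta_j=\tfrac1{2L}\ \ (j<L).
$$
Each word $s_j$ is the address of the block that stores $s_{j+1}$. A network with $L+1$ layers reads one block per layer. Each true coordinate has squared mean at least $k/2$, so its loss is at most $4(L+1)ke^{-k/4}+8S/\sqrt N$, which tends to zero.

For the lower bound, take
$$
J_\ell=(s_1,\dots,s_\ell),\qquad F_\ell=\operatorname{span}\{e_{j,s_j,r}:j<\ell,\ r\le k\}.
$$
Then $F_\ell$ is determined by $J_{\ell-1}$, and $P_\ell t$ is determined by $J_\ell$. Given $\mathcal G_{\ell-1}$, the words $s_\ell,\dots,s_{L+1}$ are independent and uniform. As in Lemma 5, the conditional second moment of $v_\ell$ is diagonal, with entries at most $\lambda=S2^{-k}$.

The assumptions give $\delta\le1/4$. The word $s_{L+1}$ is uniform given $\mathcal G_L$, so (11) applies to each of the $k$ coordinates $e_{L,s_L,r}$, with $\beta=1/(2k)$. Summing gives a loss of at least $1/8$. ∎
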